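# How Many Subproblems Does a Convex Program with Tree Constraints Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the number of subproblems needed to solve exactly a differentiable, strictly convex program with tree constraints and finite bounds on $N$ variables. As in Tang's reduction procedure, a subproblem turns some tree constraints into equations and drops the rest, and only its optimal solution is observed. For separable objectives, a deterministic procedure is presented that uses $(\log N)^{1+o(1)}$ subproblems on every rooted tree. The exponent is optimal, because every tree requires $\Omega(\log N)$ subproblems in the worst case. In contrast, for chain objectives with convex costs on successive differences, as in lot sizing, deterministic procedures require $\Theta(N)$ subproblems.

## 1. Introduction

Let $T$ be a rooted tree with $N$ nodes and arcs directed toward the root. Write $S(j)$ for the immediate successor of node $j$, and $P(i)$ for the set of immediate predecessors of node $i$. Tang (1988) studied the program

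$$\text{(P)}\qquad \text{Min } f(x)\quad\text{st}\quad x_i\le x_j\ \ (j\in P(i)),\qquad l_i\le x_i\le u_i,$$

where $f$ is differentiable and strictly convex. We assume that the bounds are finite and that (P) is feasible, and we denote its optimal solution by $z$.

A *block* is a nonempty connected set of nodes. For a block $B$, put $l_B=\max_{i\in B}l_i$ and $u_B=\min_{i\in B}u_i$. Any partition into blocks with $l_B\le u_B$ defines a subproblem

$$\text{(S)}\qquad \text{Min } f(x)\quad\text{st}\quad x \text{ is constant on each block},\qquad l_i\le x_i\le u_i.$$

An arc inside a block is said to be *pooled*. Tang's procedure solves (S), pools one violated arc, and repeats, so it uses at most $N$ subproblems.

We ask how many subproblems are really needed. A *procedure* knows $T$ and the bounds, chooses partitions adaptively, observes the optimal solution of each subproblem, and must output $z$. Unless stated otherwise, it has no other access to $f$.

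The class of objectives has to be specified, because the reduction in Tang (1988) is not valid for every convex $f$. On the chain $x_1\le x_2\le x_3$ with bounds $\pm10$, take
$$f=x_1^2+(x_2-x_1+3)^2+(x_3-2x_2+x_1-2)^2.$$
The first subproblem gives $(0,-3,-4)$, and the procedure sets $x_2=x_3$. However, $z=(0,0,2)$. The journal version (Tang 1990) assumes separability.

We answer the question for the two classes of objectives in Tang's applications.

* **Separable objectives.** On every tree, $\log N\cdot\exp(O((\log\log N)^{2/3}))$ subproblems suffice (Proposition 8). On every tree, $\Omega(\log N)$ are necessary, even with randomization (Proposition 9). If gradient evaluations are also allowed and counted, the answer is $\Theta(\log N)$.
* **Lot-sizing objectives on a chain.** Here $N$ subproblems suffice, and a deterministic procedure needs at least $\lfloor (N-1)/2\rfloor$ (Propositions 1 and 2).

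Pooling goes back to Ayer et al. (1955) for chains and Thompson (1962) for trees. Tang (1990) and Best, Chakravarti and Ubhaya (2000) treat separable convex costs. Pooling only violated arcs can take $N$ subproblems, even if all violated arcs are pooled at once. For example, on a chain with wide bounds, $f_1=(x-N^2)^2$ and $f_i=(x-i)^2$ for $i\ge2$ give one violation per cycle. Ahuja and Orlin (2001) and Hochbaum and Queyranne (2003) instead split the problem at threshold values, which requires derivatives or differences of the costs.

The closest result comes from geometry. On a chain, the partial sums of the derivatives are pseudo-lines that cross at the block minimizers. Agarwal et al. (2019), extending Overmars and van Leeuwen (1981), merge two envelopes of pseudo-lines in $O(\log N)$ steps. Divide and conquer with such merges leads to $O(\log^2N)$ subproblems on a chain. We know of no better bound in the literature, and of no lower bound in this model.

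Our procedure borrows threshold splitting from the papers above and tree contraction from Miller and Reif (1985). Kolmogorov, Pock and Rolinek (2016) use a related combination for piecewise linear costs on a chain. The new ingredient is a step that sharply reduces either the number of nodes or the number of thresholds, together with a recursion that uses this step to remove almost all of the second logarithm.

Section 2 treats the lot-sizing objectives, Section 3 treats separable objectives, and Section 4 lists what remains open.

## 2. Applications of problem (P)

Tang's models of lot sizing, capacity planning and quality improvement have objectives of the form

$$f(x)=\sum_{i=1}^{n}\{p_i(d_i)+h_i(x_i)\},\qquad d_i=x_i-x_{i-1},\tag{1}$$

on the chain $0=x_0\le x_1\le\dots\le x_n$, so that $N=n+1$. We take each $p_i$ convex, each $h_i$ strictly convex, and all of them differentiable.

### 2.1 Validity of pooling

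The following result shows that Tang's procedure is correct on this class. For quadratic costs without bounds, see Burdakov and Sysoev (2017).

**Proposition 1** Let $f$ have the form (1), and let $y$ solve (S) with no arc pooled. If $y_{i-1}>y_i$, then $z_{i-1}=z_i$. Hence $N$ subproblems suffice.

**Proof:** Suppose that $z_{i-1}<z_i$, and put $w=z-y$. Then $w_i>w_{i-1}$.

(Case a) $w_i>0$. Let $I=\{i,\dots,k\}$ be the longest run starting at $i$ on which $w\ge w_i$. A small decrease of $z$ on $I$ is feasible for (P), and a small increase of $y$ on $I$ is feasible for (S). Hence
$$\sum_{j\in I}h_j'(x_j)+p_i'(d_i)-p_{k+1}'(d_{k+1})$$
is nonpositive at $z$ and nonnegative at $y$. (The last term is absent if $k=n$.) But in passing from $y$ to $z$, each $x_j$ with $j\in I$ increases, $d_i$ increases, and $d_{k+1}$ decreases. So the expression is strictly larger at $z$, a contradiction.

(Case b) $w_i\le0$. Then $w_{i-1}<0$. Take the longest run ending at $i-1$ on which $w\le w_{i-1}$, and apply the same argument with the directions reversed. This run avoids node $0$, because $w_0=0$.

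Pooling an arc preserves the form (1), so the argument applies in every cycle. ||

### 2.2 A linear lower bound

**Proposition 2** Every deterministic procedure for the class (1) needs at least $\lfloor n/2\rfloor$ subproblems in the worst case, even if $p_i(d)=d^2/2$ for all $i$.

**Proof:** We use bounds $\pm2$ on $x_1,\dots,x_n$, and continuous, strictly increasing functions $h_j'$ that equal the identity outside $(-1,1)$. Truncation to $[-1,1]$ never increases $f$, so these bounds are never active.

Call the arc between $j-1$ and $j$ arc $j$, and put $\pi_j(x)=\sum_{k\ge j}h_k'(x_k)$. The optimality conditions are as follows.

* For (S): $d_j=0$ on pooled arcs, and $d_j=-\pi_j$ on the others.
* For (P): $d_j=\max(0,-\pi_j)$ for all $j$.

After $r$ subproblems, an adversary holds an instance consistent with all its answers, and a number $c\in[0,1)$, such that

$$z_j=c\ \ (j\ge2r),\qquad h_j'(c)=0\ \ (j>2r),\qquad y_j<c\ \ (j>2r)\text{ for every answer } y.\tag{2}$$

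Initially, $h_j'(x)=x$ and $c=0$.

Suppose that $i=2r+2\le n$. Choose an open interval around $c$, inside $(-1,1)$, that contains no $y_j$ with $j>2r$ from any earlier answer. Changing the functions $h_j'$ with $j>2r$ inside this interval leaves the earlier answers valid. Each of them is negative at the left end of the interval and positive at the right end. So for small $\varepsilon>0$, either of the following changes can be made.

(Case a) Put $c'=c+\varepsilon$, $h_{i-1}'(c)=\varepsilon$ and $h_i'(c')=-\varepsilon$.

(Case b) Put $c'=c$, $h_{i-1}'(c)=-\varepsilon$ and $h_i'(c')=\varepsilon$.

In both cases put $h_j'(c')=0$ for $j>i$. The optimality conditions show that the new optimum agrees with the old one for $j<i$ and equals $c'$ for $j\ge i$. The two cases have different optima, so the procedure cannot stop yet.

The adversary chooses Case a if the next subproblem pools arc $i$, and Case b otherwise. Let $y$ be the answer and $z$ the new optimum. We claim that

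$$\pi_j(y)\ge\pi_j(z)\ \text{ implies }\ d_j(y)\le d_j(z),\ \text{ with strict inequality if } j=i.\tag{3}$$

If arc $j$ is pooled, then $d_j(y)=0\le d_j(z)$, and $d_i(z)=\varepsilon$ in Case a. If it is not pooled, then $d_j(y)\le-\pi_j(z)\le d_j(z)$, and $-\pi_i(z)=-\varepsilon<d_i(z)$ in Case b. This proves (3).

If $y_n\ge z_n$, backward induction with (3) gives $y_{j-1}-z_{j-1}\ge y_j-z_j\ge0$ for all $j$, with strict first inequality at $j=i$. Then $y_0>z_0$, which is impossible. Thus $y_n<c'$.

Finally, if $j>i$ and $y_k<c'$ for all $k\ge j$, then $\pi_j(y)<0$, so $y_{j-1}\le y_j<c'$. Hence (2) holds for $r+1$ and $c'$. ||

## 3. Separable programs with tree constraints

From now on, $f(x)=\sum_i f_i(x_i)$.

### 3.1 Thresholds

We first remove the bounds. Add the penalty $M(l_i-x)^++NM(x-u_i)^+$ to $f_i$. Here $M$ exceeds the optimal multipliers of the bounds in (P), and also exceeds $\sum_i\max|f_i'|$, with the maxima taken over $[\min l_i,\max u_i]$. Then $z$ minimizes the penalized objective under the tree constraints alone.

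Let $\mu(B)$ minimize the sum of the penalized functions over a block $B$. If $l_B\le u_B$, then $\mu(B)$ is the value that (S) assigns to $B$. If $l_B>u_B$, the left derivative of the sum at $u_B$ is negative and the right derivative is positive, so $\mu(B)=u_B$. Thus one subproblem reveals $\mu(B)$ for any family of disjoint blocks, and $M$ need not be known.

We may therefore study the *convex problem*: minimize a sum of strictly convex, coercive functions, not necessarily differentiable, under the tree constraints of a forest. Let $E(n)$ be the least number of subproblems that always suffices for at most $n$ nodes.

Let $g_i$ be the right derivative of the $i$-th function, and write $g(B,t)=\sum_{i\in B}g_i(t)$. Then

$$g(B,t)<0\iff t<\mu(B).\tag{4}$$

A set $W$ is *closed* if $i\in W$ implies $P(i)\subseteq W$. Closed sets are stable under union and intersection. So for any nondecreasing *weights* $g_i$, there is a smallest closed set minimizing $g(W,t)$. Denote it by $U(t)$. Let $U(-\infty)$ be the set of all nodes, and let $U(+\infty)=\emptyset$.

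The next facts are standard; see Hochbaum and Queyranne (2003).

**Proposition 3**

(a) $U(t')\subseteq U(t)$ for $t<t'$.

(b) If $\alpha\le t\le\beta$ and $F=U(\alpha)\setminus U(\beta)$, then $U(t)\cap F$ is the smallest minimizer for the forest induced on $F$.

(c) In a convex problem, $U(t)=\{i:z_i>t\}$, and each $z_i$ equals $\mu(B)$ for some block $B$.

**Proof:** (a) If $D=U(t')\setminus U(t)$ were nonempty, the minimality of $U(t')$ would give $g(D,t)\le g(D,t')<0$. Then $U(t)\cup U(t')$ would be better than $U(t)$ at $t$.

(b) The closed sets between $U(\beta)$ and $U(\alpha)$ are exactly the unions of $U(\beta)$ with closed sets of the forest $F$.

(c) Let $Y=\{i:z_i>t\}$, and let $W$ be closed. A small increase of $z$ on $W\setminus Y$ is feasible, so $g(W\setminus Y,t)\ge0$. A small decrease on $Y\setminus W$ is feasible, so strict convexity gives $g(Y\setminus W,t)<0$ unless that set is empty. Hence $Y=U(t)$. Finally, a maximal block on which $z$ is constant can be moved in both directions, so its value is $\mu(B)$. ||

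We also need a discrete problem. In the *threshold problem*, we are given a forest with unknown nondecreasing weights and a finite set of thresholds, and we must find $U(t)$ at every threshold. A *test* $(B,t)$ tells whether $g(B,t)<0$. A *round* consists of tests on disjoint blocks, possibly at different thresholds. Let $C(n,m)$ be the least number of rounds that always suffices for at most $n$ nodes and $m$ thresholds.

By (4), one subproblem carries out one round. In both problems, instances on disjoint node sets can be solved simultaneously. In particular, a forest can be treated tree by tree.

### 3.2 Pieces and the skeleton

Call a set $Z$ of nodes *admissible* if it contains the root and, for any two of its nodes, the first node common to their paths to the root. The components of $T-Z$ are called *pieces*.

The root of a piece $H$ has its successor $p$ in $Z$. By admissibility, at most one node $q\in Z$ has its successor in $H$. The *spine* of $H$ is the path from $S(q)$ to the root of $H$. It is empty if there is no such $q$.

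For a tree with $n\ge s$ nodes, there is an admissible $Z$ such that

$$|Z|\le 2n/s,\quad\text{and every piece has fewer than } s \text{ nodes}.\tag{5}$$

To find it, repeatedly select a node whose remaining subtree is minimal among those with at least $s$ nodes, and delete that subtree. This selects $k\le n/s$ nodes. Then add their meeting points, of which there are at most $k-1$, and the root.

There are two *local problems*. The first is posed on $T-Z$, and the second on $T-Z$ with all spines deleted. Let $V(t)$ and $V'(t)$ be their smallest minimizers.

Consider a component $R$ of $H$ minus its spine. If $R$ hangs from a spine node in $V(t)$, then $R\subseteq V(t)$. Otherwise $V(t)$ and $V'(t)$ agree on $R$. Hence $V'(t)\subseteq V(t)$.

For $v\in Z$, define the *cluster* $X_v(t)$ as the union of

* the node $v$;
* the sets $H\setminus V(t)$, for the pieces with $p=v$;
* the set $H\cap(V(t)\setminus V'(t))$, for the piece with $q=v$, if there is one.

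Each cluster is a block. For the second item, $H\setminus V(t)$ is empty or is connected and contains the root of $H$. For the third, the set consists of a segment of the spine starting at $S(q)$, together with the sets $R\setminus V'(t)$ hanging from that segment. The clusters and $V'(t)$ partition the nodes.

The *skeleton* is the tree on $Z$ in which the successor of $v$ is the next node of $Z$ on its path to the root. Give it the weights $\gamma_v(t)=g(X_v(t),t)$. Call a round *sparse* if no two of its blocks are adjacent.

**Proposition 4** The weights $\gamma_v$ are nondecreasing, $U(t)\cap Z$ is the smallest minimizer for the skeleton, and

$$U(t)=V'(t)\cup\bigcup_{v\in U(t)\cap Z}X_v(t).\tag{6}$$

Once $V$ and $V'$ are known at all thresholds, a sparse round on the skeleton can be carried out by one sparse round on $T$.

**Proof:** Fix a closed set $W$ of the skeleton. Among the closed sets of $T$ that meet $Z$ in $W$, the smallest minimizer is found piece by piece. On a piece $H$ it equals

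* $H$, if $p\in W$;
* $H\cap V(t)$, if $p\notin W$ and $q$ is absent or belongs to $W$;
* $H\cap V'(t)$, if $q$ exists and is not in $W$, since the whole spine is then excluded.

This set is $V'(t)\cup\bigcup_{v\in W}X_v(t)$, and its weight is $g(V'(t),t)+\gamma(W,t)$. This proves (6) and the claim about $U(t)\cap Z$.

Next, $g(H\setminus V(t),t)$ is the maximum of $g(H\setminus W,t)$ over the closed sets $W$ of $H$, so it is nondecreasing. For the same reason, each $g(R\setminus V'(t),t)$ is nondecreasing. Moreover,
$$g\big(H\cap(V(t)\setminus V'(t)),t\big)=\min_\sigma\Big\{g(\sigma,t)+\sum_{R\text{ hanging from }\sigma}g(R\setminus V'(t),t)\Big\},$$
where $\sigma$ ranges over the segments of the spine starting at $S(q)$, including the empty one. This is also nondecreasing. Hence so is $\gamma_v$.

A skeleton test $(B,t)$ is the test on $\bigcup_{v\in B}X_v(t)$ at $t$. This union is a block, because each spine lies in $X_p(t)\cup X_q(t)$. Whatever $t$ is, the union lies within $B$ and the pieces adjacent to $B$. Nonadjacent skeleton blocks have no adjacent piece in common and are not joined by an arc of $T$. So their unions are disjoint and nonadjacent. ||

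Take $Z$ to be the root alone. The two local problems then coincide, and the one-node skeleton is solved by binary search. Induction on $n$ gives

$$C(n,m)\le n\lceil\log_2(m+1)\rceil.\tag{7}$$

Also $E(n)\le2^n$. Indeed, the values $\mu(B)$ of all blocks answer every test, and they determine $z$ by Proposition 3(c).

**Proposition 5** For $s\ge4$ and every integer $k\ge1$, we have $C(s^k,m)\le8k\,C(s,m)$.

**Proof:** Choose $Z$ as in (5), solve the two local problems in $2C(s,m)$ rounds, and pass to the skeleton. This divides the number of nodes by at least $s/2\ge\sqrt s$. After at most $2k-2$ repetitions, at most $s$ nodes remain. Solve that problem, and recover the earlier solutions by (6).

Any round on a forest splits into two sparse rounds, since the adjacency graph of its blocks is a forest. By Proposition 4, a sparse round passes through all the earlier skeletons at no further cost. The total is at most $2\{2(2k-2)+1\}C(s,m)$. ||

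### 3.3 The reduction step

A *window* is an interval $(\alpha,\beta]$, whose ends may be infinite. Its *load* is
$$|V(\alpha)\setminus V(\beta)|+|V'(\alpha)\setminus V'(\beta)|.$$
Loads add over consecutive windows. On a tree with $n$ nodes, the total load is at most $2n$.

**Proposition 6** Given $U$, $V$ and $V'$ at $\alpha$ and $\beta$, one can partition $F=U(\alpha)\setminus U(\beta)$ into at most $|Z|+\text{load}$ blocks, none of which is split by $U(t)$ for any $t\in[\alpha,\beta]$.

**Proof:** The clusters are defined, and (6) holds, at $\pm\infty$ as well. For $v\in Z$, let $Y_v=X_v(\alpha)\cap X_v(\beta)$. This is an intersection of two subtrees containing $v$, so it is a block.

Since $V$ and $V'$ are monotone, $Y_v\subseteq X_v(t)$ for all $t\in[\alpha,\beta]$. By (6), all of $Y_v$ lies on the same side of $U(t)$ as $v$.

Use the blocks $Y_v$ with $v\in F$, and make the other nodes of $F$ singletons. A node that is not counted in the load lies either in $V'(\beta)\subseteq U(\beta)$ or in some $Y_v$. So every singleton is counted in the load. ||

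Table I describes one reduction step, with integer parameters $s\ge64$ and $r\ge2$, on a tree with $n>s$ nodes. In the convex problem, $\varepsilon$ denotes a positive number smaller than every gap between distinct values $\mu(B)$. Its value is not needed, because by (4) a test at $t-\varepsilon$ simply asks whether $\mu(B)\ge t$.

---

**Reduction Step**

**Step 1:** [Separation] Choose $Z$ as in (5).

**Step 2:** [Local solution]

* *Threshold problem with $m$ thresholds.* Select every $\lceil m/r\rceil$-th threshold. Solve the two local problems at the selected thresholds, of which there are at most $r$.
* *Convex problem.* Solve the two local problems exactly. Select $t-\varepsilon$ and $t$ for each value $t$ occurring in their solutions.

**Step 3:** [Marking] The selected thresholds cut the line into windows. Add up their loads from left to right. Mark each window in which the running total reaches or passes a new positive multiple of $4n/s$.

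**Step 4:** [Global solution] Find $U$ at the finite ends of the marked windows.

**Step 5:** [Reduction] Merge each maximal run of unmarked windows into one window. For each resulting window $(\alpha,\beta]$, marked or not, form the problem on $F=U(\alpha)\setminus U(\beta)$. In a threshold problem, keep the thresholds strictly between $\alpha$ and $\beta$. If the window is unmarked, contract the blocks of Proposition 6, adding their weights or cost functions.

**Table I**

---

**Proposition 7** For integers $s\ge64$, $r\ge2$ and $K\ge2$,

$$C(s^K,r^K)\le3K\{2C(s,r)+C(s^K,s)\},\tag{8}$$

$$E(s^K)\le2K\{2E(s)+C(s^K,s)\}.\tag{9}$$

**Proof:** At most $s/2$ windows are marked, so Step 4 takes at most $C(n,s)$ rounds. An unmarked run has load below $4n/s$. By (5) and Proposition 6, its contracted problem has at most $6n/s\le n/\sqrt s$ nodes. The sets $F$ are disjoint, so all the new problems can be processed simultaneously.

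(Threshold problem) By Propositions 3(b) and 6, the solutions of the new problems give $U$ at all remaining thresholds. Step 2 takes at most $2C(s,r)$ rounds, and a marked window retains fewer than $m/r$ thresholds. A tree with at most $s$ nodes is solved directly at the selected thresholds, and all its windows are treated as marked.

Follow any sequence of successive reductions. An unmarked window occurs at most $2K-2$ times, since at most $s$ nodes remain after that. A marked window occurs at most $K$ times, since no threshold remains after that. So $3K$ stages suffice, which gives (8).

(Convex problem) Step 2 takes at most $2E(s)$ subproblems. By Proposition 3(c), it determines $V$ and $V'$ at every real $t$. Only windows of the form $(t-\varepsilon,t]$ carry load, so every marked window has this form. All nodes of its set $F$ have $z_i=t$, and they are finished.

For an unmarked window, every arc between $F$ and its complement is slack at $z$. Therefore $z$ restricted to $F$ is optimal for the problem on $F$. It is constant on the blocks of Proposition 6, so it also solves the contracted problem. After at most $2K-2$ stages, every tree has at most $s$ nodes and is solved directly. This gives (9). ||

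### 3.4 The number of subproblems

**Proposition 8** For separable $f$ and any rooted tree with $N\ge16$ nodes, a deterministic procedure solves (P) with at most
$$\log N\cdot\exp\big(O((\log\log N)^{2/3})\big)$$
subproblems. If $\nabla f$ may also be evaluated, then $O(\log N)$ subproblems and gradient evaluations suffice.

**Proof:** Fix an integer $K\ge2$. For integers $a,b\ge0$, put
$$n_a=64^{K^a},\qquad c(a,b)=C(n_a,n_b),\qquad e(a)=E(n_a).$$
Propositions 5 and 7 give

$$c(a,b)\le8K^h\,c(a-h,b)\qquad(0\le h\le a),\tag{10}$$

$$c(a,b)\le3K\{2c(a-1,b-1)+c(a,a-1)\}\qquad(a,b\ge1),\tag{11}$$

$$e(a)\le2K\{2e(a-1)+c(a,a-1)\}\qquad(a\ge1).\tag{12}$$

By (7), $c(0,b)\le448K^b$. Let $D=\max\{448,E(64)\}$, an absolute constant. Let $h(a)$ be the least integer $h\ge0$ with $h(h+1)/2\ge a$. We claim that

$$c(a,b)\le D\,30^aK^b\quad\text{whenever } b\ge a+h(a),\qquad e(a)\le D\,30^aK^{a+h(a)}.\tag{13}$$

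The claim holds for $a=0$. Let $a\ge1$ and $h=h(a)$, so that $1\le h\le a$. Since $a-h\le h(h-1)/2$, we have $h(a-h)\le h-1$, and so
$$a-1\ge(a-h)+h(a-h).$$
The induction hypothesis therefore applies to $c(a-h,a-1)$, and (10) yields

$$c(a,a-1)\le8D\,30^{a-1}K^{a+h-1}.\tag{14}$$

If $b\ge a+h$, the hypothesis also gives $c(a-1,b-1)\le D\,30^{a-1}K^{b-1}$. Substituting these two bounds in (11), we obtain
$$c(a,b)\le3K(2+8)D\,30^{a-1}K^{b-1}=D\,30^aK^b.$$
The bound on $e(a)$ follows in the same way from (12) and (14). This proves (13).

Now put
$$L=\log_2N,\qquad\lambda=\ln L,\qquad K=\lceil\exp(\lambda^{1/3})\rceil,\qquad a=\lceil\lambda/\ln K\rceil.$$
Then $n_a\ge N$, $K^a\le KL$, $a\le\lambda^{2/3}+1$ and $h(a)\le\sqrt{2a}+1$. By (13),
$$E(N)\le D\,30^aK^{2+\sqrt{2a}}L=L\exp(O(\lambda^{2/3})).$$

For the second assertion, notice that $t<\mu(B)$ holds exactly when $t<u_B$ and either $t<l_B$ or $\sum_{i\in B}f_i'(t)<0$. The same statement with weak inequalities characterizes $t\le\mu(B)$. So one gradient evaluation answers all tests at one threshold, and it can serve all the disjoint problems of a stage, each at its own threshold.

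Apply Table I with $s=64$. A stage then costs at most $2E(64)$ subproblems and $64$ gradient evaluations, and it multiplies the number of nodes in each problem by at most $6/64$. ||

### 3.5 A lower bound for every tree

**Proposition 9** Let $T$ be any rooted tree with $N\ge8$ nodes, let the bounds be $0$ and $N+1$, and put $k=\lfloor\log_2N\rfloor-2$. Count each subproblem and each gradient evaluation as one query. For separable $f$, every deterministic procedure needs at least $k$ queries in the worst case. Every randomized procedure that is always correct needs at least $k/2$ queries in expectation on some instance.

**Proof:** Label the nodes $1,\dots,N$ so that $S(j)<j$. Put $\Lambda=16N^2$, and let $f_i'(t)=\Lambda^i(t-i)$ for $i\ge2$. Only $f_1$ will be unknown.

For each binary string $\sigma$ of length at most $k$, choose an interval $I_\sigma=[a_\sigma,b_\sigma]$ so that
$$a_\sigma<a_{\sigma0}<b_{\sigma0}<a_{\sigma1}<b_{\sigma1}<b_\sigma$$
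whenever $\sigma$ has length less than $k$. There are $2^{k+2}-2\le N-2$ endpoints, so we can take them from $\{5/2,7/2,\dots,N-1/2\}$.

Given a string $\omega$ of length $k$, let $f_1'$ interpolate linearly the values
$$f_1'(a_\sigma)=-\Lambda^{b_\sigma},\qquad f_1'(b_\sigma)=-\Lambda^{a_\sigma},$$
where $\sigma$ ranges over the prefixes of $\omega$. Give it slope $1$ outside the largest interval. This function is continuous and strictly increasing. Outside $I_\sigma$, it depends only on the prefix $\sigma$.

Let $B$ be a set containing node $1$, with largest label $j\ge2$, and put $\ell_B(t)=\sum_{i\in B\setminus\{1\}}f_i'(t)$. At an endpoint $t$, the term $i=j$ has absolute value between $\Lambda^j/2$ and $N\Lambda^j$. The other terms total at most $\Lambda^j/16$ in absolute value. Hence

$$\ell_B(t)<0\ \text{ if } t<j,\qquad \Lambda^{j-1/2}<\ell_B(t)<\Lambda^{j+1/2}\ \text{ if } t>j.\tag{15}$$

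*The optimum identifies $\omega$.* Given $x_1=t$, the best choice of the other variables is $x_i=\max(t,i)$. The derivative of the resulting cost is $f_1'(t)+\sum_{2\le i<t}f_i'(t)$. By (15), it is negative at $a_\omega$ and positive at $b_\omega$. So $z_1\in I_\omega$.

*Each query reveals little.* In a subproblem, only the block $B$ containing node $1$ gives information. Let $j$ be its largest label, and suppose that $j\notin I_\sigma$ for a prefix $\sigma$ of $\omega$. Then $\ell_B(b_\sigma)<\Lambda^{a_\sigma}$, by (15) if $j\ge2$ and trivially if $j=1$. So the zero of $f_1'+\ell_B$ lies to the right of $b_\sigma$, and the answer depends only on $\sigma$. Likewise, the gradient at $x$ depends only on $\sigma$ if $x_1\notin I_\sigma$.

Thus each query names one number, and its answer is fixed by any prefix whose interval misses that number. At least one of $I_{\sigma0}$ and $I_{\sigma1}$ misses it. An adversary can therefore answer each query by fixing one more bit of $\omega$, which forces $k$ queries.

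For the randomized bound, choose $\omega$ uniformly. At each query, disclose further bits until the current interval misses the named number or all bits are known. Each new bit ends the disclosure with probability at least $1/2$, so a query discloses at most two bits in conditional expectation. A procedure that is always correct cannot stop before all $k$ bits are disclosed. Its expected number of queries is therefore at least $k/2$. ||

## 4. Concluding Remarks

Tang's count of $N$ subproblems is optimal up to a factor of about two for deterministic procedures on the lot-sizing class (1). For separable objectives the worst-case count is $(\log N)^{1+o(1)}$, whatever the shape of the tree. Since each subproblem involves each $f_i$ once, the one-variable problems solved by our procedure contain $N(\log N)^{1+o(1)}$ terms in all. Pooling violated arcs can require order $N^2$ terms.

The constants in Proposition 8 are large, and we make no claim about performance on small instances. We have also not determined whether the factor $\exp(O((\log\log N)^{2/3}))$ can be removed when gradients are unavailable. This is open even for a chain. A further question is whether Proposition 8 extends to trees with arbitrarily directed arcs, where the two local problems of Section 3.2 no longer describe a piece.
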